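\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\def\qed{\hfill $\Box$}

\begin{document}
\title{\LARGE \bf On Stabilizing Boundary Equilibria by Decentralized Feedback:\\ A Sharp Cube Law for Reciprocal Multivirus SIS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two competing SIS viruses on a network, it was recently shown that a class of decentralized healing-rate controllers cannot stabilize a linearly unstable boundary equilibrium. We determine how far this obstruction extends when a dominant virus faces $m$ rivals, each with invasion number at most $r<1$. Suppose the network is reciprocal, as are undirected networks with uniform healing rates. If $mr^3\le(1+\sqrt{1-r})^4$, then under every controller in the class, every equilibrium free of the dominant virus is unstable. The threshold is exact for all $m$ and $r$. Whenever it is exceeded, we construct an undirected network on which, without control, the dominant virus wins from every state that contains it. Yet linear feedback stabilizes a previously unstable boundary equilibrium, and eradicates that virus from every state containing all its rivals. Without reciprocity, two arbitrarily weak rivals on two populations can suffice for eradication.
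\end{abstract}

\section{Introduction}

Networked susceptible-infected-susceptible (SIS) models with mutually exclusive infections have been studied extensively for two viruses \cite{liu,yal,multiple}, and more recently for three or more \cite{janson,trivirus}. A natural way to control them is to let each healing rate rise with the corresponding infected fraction \cite{ph,source}. For one population and viruses $k=0,1,\dots,m$, this gives
\begin{equation}\label{eq:single}
\dot x^k=[\,sb^k-\delta^k-h^k(x^k)\,]x^k,\qquad s=1-\textstyle\sum_l x^l .
\end{equation}
Here $x^k$ is the fraction infected with virus $k$, the constants $b^k,\delta^k>0$ are its infection and healing rates, and the feedback $h^k$ is nondecreasing with $h^k(0)=0$.

Suppose that virus $0$ has the strictly largest ratio $b^k/\delta^k$. We call it \emph{dominant}, and call the others its \emph{rivals}. At any equilibrium of \eqref{eq:single} containing rival $k$, we have $s\ge\delta^k/b^k>\delta^0/b^0$. A small amount of virus $0$ therefore grows, whatever the controller. Feedback on virus $0$ fades as that virus becomes rare, and feedback on the rivals frees susceptibles for it.

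Gracy, Ye and Anderson \cite[Theorem~2]{source} proved that, with one rival, this obstruction holds on every strongly connected network: a linearly unstable boundary equilibrium stays unstable under feedback. They also showed that feedback can create coexistence. With several rivals these two effects conflict, because a mixture of rivals shaped by feedback might resist a virus that defeats each of them alone.

This paper finds exactly how many rivals that takes. Let $r_k<1$ be the invasion number of rival $k$ at the uncontrolled endemic equilibrium of virus $0$, and put
\begin{equation}\label{eq:gamma}
\gamma(r)=\frac{r^3}{(1+\sqrt{1-r})^4},\qquad 0\le r\le1 .
\end{equation}
This function increases from $0$ to $1$. We prove three results.
\begin{itemize}
\item On reciprocal networks (Assumption~\ref{as:rec}), if $\sum_k\gamma(r_k)\le1$, then every equilibrium free of virus $0$ is unstable under every controller in the class (Theorem~\ref{thm:lower}).
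\item If $m\gamma(r)>1$, there is an undirected network with unit healing rates and all $r_k<r$ on which feedback reverses the outcome. Without control, virus $0$ wins whenever it is present. With linear feedback of large gain, it dies out whenever all rivals are present (Theorem~\ref{thm:upper}).
\item Without reciprocity, such a reversal can occur with two populations and two rivals whose invasion numbers are arbitrarily small, from every state containing all three viruses (Proposition~\ref{prop:two}).
\end{itemize}
Thus, on reciprocal networks, the least number of rivals with $r_k\le r$ that can exclude virus $0$ at a stable equilibrium is $\lfloor1/\gamma(r)\rfloor+1$. This is asymptotic to $16/r^3$ as $r\to0$. Some values are:
\begin{center}
\begin{tabular}{l|ccccc}
$r$ & $0.99$ & $0.9$ & $0.75$ & $0.5$ & $0.1$\\\hline
rivals needed & $2$ & $5$ & $13$ & $68$ & $14420$
\end{tabular}
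\end{center}
Like the theorem of \cite{source}, our lower bound concerns equilibria. It does not address extinction along trajectories on which the rivals keep oscillating.

Using one virus to eliminate another is an existing idea \cite{watkins,janson}. Those designs change constant rates, so they keep acting on the target when it is rare. The paper \cite{trivirus} gives the local stability test for single-virus equilibria of the tri-virus model, and shows that the model is not monotone. Our global statements therefore need more than the bivirus theory. Bivirus networks with two stable boundary equilibria are constructed in \cite{multiple}, with no reciprocity requirement. The plan of our lower bound, which adds one weighted inequality per species and seeks a pointwise sign, follows the work of He and Ni on two-species competition with diffusion \cite{heni}. The test function and the resulting threshold appear to be new.

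\textit{Outline of paper:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:two} gives the two population example. Section~\ref{sec:general} proves the lower bound and the matching construction, and Section~\ref{sec:conc} concludes.

\textit{Notation:} We write $[m]=\{1,\dots,m\}$. Vector inequalities are entrywise, and $x\gg y$ means strict inequality in every entry. The $1$-norm is $|x|$, and $\rho(M)$ is the spectral radius. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Differential inequalities for a maximum or minimum of finitely many smooth functions hold almost everywhere.

\section{Model}\label{sec:model}

Let $x^k\in\mathbb R^n$ list the fractions of $n$ populations infected with virus $k\in\{0,\dots,m\}$. Put $s=\mathbf 1-\sum_kx^k$ and $S=\diag(s)$. The controlled system is
\begin{equation}\label{eq:model}
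\dot x^k=\big(SB^k-D^k-H^k(x^k)\big)x^k,
\end{equation}
where $H^k(x^k)=\diag(h^k_i(x^k_i))$. Its state space is $\mathcal D=\{x^k\ge\mathbf 0\text{ for all }k,\ s\ge\mathbf 0\}$.

A controller is \emph{admissible} if every $h^k_i:[0,1]\to\mathbb R_{\ge0}$ is smooth and nondecreasing with $h^k_i(0)=0$. The zero controller gives the uncontrolled system. For $m=1$, these are the model and controller class of \cite{source}. Write $A^k=(D^k)^{-1}B^k$.

\begin{assumption}\label{as:base}
Each $D^k$ is a positive diagonal matrix, each $B^k$ is nonnegative and irreducible, and $\rho(A^k)>1$.
\end{assumption}

The next assumption is used only where stated.

\begin{assumption}[Reciprocity]\label{as:rec}
There is a positive diagonal matrix $N=\diag(N_i)$ such that $NA^k$ is symmetric for every $k$.
\end{assumption}

It holds with $N=I$ if every $B^k$ is symmetric and $D^k=\delta^kI$. The weights $N_i$ allow populations of unequal sizes. Different viruses may spread on different graphs.

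We use two standard facts. First, the spectral abscissa of $SB^k-D^k$ has the sign of $\rho(SA^k)-1$ \cite[Proposition~1]{liu}. Second, under Assumption~\ref{as:base}, an uncontrolled single-virus system has a unique nonzero equilibrium. It lies in $(0,1)^n$, attracts all nonzero states and has a Hurwitz Jacobian \cite{ly,ph}. In particular, it depends continuously on the parameters.

Let $\bar x$ be this equilibrium for virus $0$, and put $\bar s=\mathbf 1-\bar x$, $\bar S=\diag(\bar s)$ and $E^0=(\bar x,\mathbf 0,\dots,\mathbf 0)$. The \emph{invasion number} of rival $k$ is
\[
r_k=\rho(\bar SA^k).
\]
The uncontrolled Jacobian at $E^0$ is block triangular, and it is Hurwitz exactly when all $r_k<1$; cf.\ \cite[Theorem~2]{trivirus}. In that case we call virus $0$ dominant.

A \emph{rival equilibrium} is an equilibrium of \eqref{eq:model} in $\mathcal D$ with $x^0=\mathbf 0$. The invasion number of virus $0$ there is
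\[
\Lambda=\rho(SA^0).
\]
Virus $k$ is \emph{present} in a state if $x^k\ne\mathbf 0$, and in a trajectory if it is present initially.

\begin{lemma}\label{lem:basic}
Consider \eqref{eq:model} under Assumption~\ref{as:base}, with an admissible controller.

i) The set $\mathcal D$ is positively invariant. For $t>0$ we have $s\gg\mathbf 0$, and $x^k\gg\mathbf 0$ for each virus present. Also $\liminf_{t\to\infty}s_i>0$.

ii) Without control, if virus $0$ is present and all rivals tend to zero, the trajectory converges to $E^0$.

iii) A rival equilibrium with $\Lambda>1$ is linearly unstable, and no trajectory with virus $0$ present converges to it.
\end{lemma}

\textit{Proof:} i) There are constants $\delta,C>0$ with $\dot s_i\ge\delta(1-s_i)-Cs_i$ on $\mathcal D$. Each $x^k$ solves a time-varying linear system whose matrix is Metzler, and is irreducible when $s\gg\mathbf 0$.

ii) Fix a small $\epsilon>0$. By i), eventually $(1-\epsilon)(1-x^0_i)\le s_i\le1-x^0_i$. So $x^0$ lies between nonzero solutions of the single-virus systems with infection matrices $(1-\epsilon)B^0$ and $B^0$. Let $\epsilon\to0$.

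iii) Since $h^0_i(0)=0$, the Jacobian is block triangular with diagonal block $SB^0-D^0$. This block has an eigenvalue $\lambda>0$ with left eigenvector $\ell\gg\mathbf 0$. At states of $\mathcal D$ near the equilibrium, $\ell^\top\dot x^0\ge\frac\lambda2\ell^\top x^0$.~\qed

When all $D^k=I$, every node $i$ at which no control acts satisfies
\begin{equation}\label{eq:s}
\dot s_i=1-s_i-s_i\textstyle\sum_k(B^kx^k)_i .
\end{equation}

\section{The two population case}\label{sec:two}

We first show that, in the absence of reciprocity, small invasion numbers give the dominant virus no protection.

\subsection{An illustrative example}

Take $n=m=2$, $D^k=I$, a parameter $L\ge40$, and
\begin{gather}
B^0=\begin{bmatrix}0&L\\1/L&2\end{bmatrix},\qquad
B^1=\begin{bmatrix}4&2/L\\2/L&2/L\end{bmatrix},\nonumber\\
B^2=\begin{bmatrix}2&L^{-3}\\L&1/L\end{bmatrix}.\label{eq:example}
\end{gather}
Virus $0$ reproduces in population $2$ and floods population $1$. Virus $2$ does the opposite. Without control, virus $1$ eliminates virus $2$ and is then eliminated by virus $0$. To protect virus $2$, we apply $h^0_1(\xi)=h^1_1(\xi)=\alpha\xi$, and no other control.

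\subsection{Formal analysis}

\begin{proposition}\label{prop:two}
The network \eqref{eq:example} has $r_1,r_2\le11/L$. For every trajectory with all three viruses present:

i) if $\alpha=0$, the trajectory converges to $E^0$;

ii) if $\alpha\ge400L$, then $x^0\to\mathbf 0$ exponentially.
\end{proposition}

\textit{Proof:} i) We have $B^2=\frac12TB^1T^{-1}$ with $T=\diag(1,L^2)$. So $y=T^{-1}x^2$ obeys $\dot y=\frac12SB^1y-y$. Let $M=\max_iy_i/x^1_i$. At a maximizing index,
\[
\dot M/M\le-\tfrac12s_i(B^1x^1)_i/x^1_i\le-s_i/L .
\]
Hence $x^2\to\mathbf 0$, by Lemma~\ref{lem:basic}~i).

Next, $\limsup x^1_2\le4/L\le0.1$. The inequality $\dot x^0_2\ge(2s_2-1)x^0_2$ then gives $\liminf x^0_2\ge0.4$. By \eqref{eq:s}, eventually $s_1\le2.5/L$, so the row sums of $SB^1$ are at most $11/L<1$. Thus $x^1\to\mathbf 0$, and Lemma~\ref{lem:basic}~ii) applies. Passing to the limit gives $2r_2=r_1\le11/L$.

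ii) For $k=0,1$ we have $\dot x^k_1\le L-\alpha(x^k_1)^2$, so $\limsup(x^0_1+x^1_1)\le0.1$. As above, $\liminf x^2_1\ge0.4$, and eventually $s_2\le2.5/L$. The vector $\psi=(2L,1)^\top$ then satisfies $SB^0\psi\le\psi/2$. So $\max_ix^0_i/\psi_i$ eventually decays at rate at least $1/2$.~\qed

\section{Stability of boundary equilibria on reciprocal networks}\label{sec:general}

\subsection{A lower bound for every controller}

The example relies on strong one-way transmission. Under reciprocity the rivals must have a definite total strength.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:model} under Assumptions~\ref{as:base} and~\ref{as:rec}, with any admissible controller, and suppose $r_k<1$ for all $k\in[m]$. If a rival equilibrium has $\Lambda\le1$, then the set $J$ of rivals present in it satisfies
\begin{equation}\label{eq:main}
\sum_{k\in J}\gamma(\Lambda r_k)>1 .
\end{equation}
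In particular, if $\sum_{k=1}^m\gamma(r_k)\le1$, then every rival equilibrium is linearly unstable, and no trajectory with virus $0$ present converges to one.
\end{theorem}

The proof uses the test function
\[
\phi(t)=\begin{cases}1-1/t,&0<t\le1,\\ t-1,&t\ge1.\end{cases}
\]
It is increasing and concave, and $\phi(1/t)=-\phi(t)$. The next lemma is a variant of an inequality of Friedland and Karlin \cite{fk}, in which the logarithm plays the role of $\phi$.

\begin{lemma}\label{lem:test}
Let $A$ be nonnegative and irreducible, with $NA$ symmetric. Suppose $x,u,v\gg\mathbf 0$ satisfy $\rho(\diag(u)^{-1}A)=1$ and $(Ax)_i\ge v_ix_i$ for all $i$. Then
\[
\sum_iN_ix_i^2\,v_i\,\phi(u_i/v_i)\ge0 .
\]
\end{lemma}

\textit{Proof:} Choose $\psi\gg\mathbf 0$ with $(A\psi)_i=u_i\psi_i$. Put $f_i=\psi_i/x_i$ and $g_i=(Ax)_i/x_i\ge v_i$. Then
\[
\frac{u_i}{g_i}=\sum_j\frac{A_{ij}x_j}{(Ax)_i}\,\frac{f_j}{f_i}.
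\]
Jensen's inequality gives
\[
\sum_iN_ix_i^2g_i\phi\Big(\frac{u_i}{g_i}\Big)\ge\sum_{i,j}N_iA_{ij}x_ix_j\phi\Big(\frac{f_j}{f_i}\Big)=0,
\]
since the last summand is antisymmetric in $i,j$. The function $g\mapsto g\phi(u_i/g)$ equals $u_i-g$ for $g\le u_i$ and $g-g^2/u_i$ for $g\ge u_i$. It is therefore decreasing, and we may replace $g_i$ by $v_i$.~\qed

\begin{lemma}\label{lem:scalar}
Let $0<r<1$, $q=\sqrt{1-r}$ and $F_r(t)=t\phi(r/t)/(1-q)^2$. Then $F_r(t)<0$ for $t>r$, and
\[
F_r(t)\le\begin{cases}-\phi(t),&0<t\le1,\\-\phi(t)/\gamma(r),&t\ge1.\end{cases}
\]
\end{lemma}

\textit{Proof:} The sign claim is immediate, and it settles the range $r<t\le1$. For $t\le r$ we have $t\phi(r/t)=r-t$, and the bound follows from
\[
(1-q)^2(1-t)-t(r-t)=(t-1+q)^2\ge0 .
\]
For $t\ge1$ we have $t\phi(r/t)=-t(t-r)/r$. The bound follows from
\[
t(t-r)-(1+q)^2(t-1)=(t-1-q)^2\ge0,
\]
because $r=(1-q)(1+q)$ and $\gamma(r)=(1-q)^3/(1+q)$.~\qed

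\textit{Proof of Theorem~\ref{thm:lower}:} Suppose that $\Lambda\le1$ and that \eqref{eq:main} fails. Define
\[
\pi_i=\frac{N_i\bar x_i^2}{\bar s_i},\qquad t_i=\frac{\Lambda\bar s_i}{s_i},\qquad\theta_{ik}=\frac{x^k_i}{\bar x_i}.
\]
Apply Lemma~\ref{lem:test} to $A^0$ and $\bar x$, with $v_i=1/\bar s_i$ and $u_i=\Lambda/s_i$. This gives $\sum_i\pi_i\phi(t_i)\ge0$.

For $k\in J$, the equilibrium equation and $h^k_i\ge0$ give $(A^kx^k)_i\ge x^k_i/s_i$. Apply Lemma~\ref{lem:test} to $A^k$ and $x^k$, with $v_i=1/s_i$ and $u_i=r_k/\bar s_i$. After multiplication by a positive constant, this gives $\sum_i\pi_i\theta_{ik}^2F_{\Lambda r_k}(t_i)\ge0$. Adding all these inequalities, we obtain $\sum_i\pi_iT_i\ge0$, where
\[
T_i=\phi(t_i)+\sum_{k\in J}\theta_{ik}^2F_{\Lambda r_k}(t_i).
\]

We show that every $T_i$ is negative. Put $\Theta_i=\sum_{k\in J}\theta_{ik}=(1-s_i)/(1-\bar s_i)$. Then $\Theta_i-1$ has the sign of $t_i-\Lambda$. We apply Lemma~\ref{lem:scalar} in three cases.

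If $t_i<\Lambda$, then $\phi(t_i)<0$ and $\sum_k\theta_{ik}^2\le\Theta_i^2<1$. Hence $T_i\le\phi(t_i)(1-\sum_k\theta_{ik}^2)<0$.

If $\Lambda\le t_i\le1$, then $\phi(t_i)\le0$, the set $J$ is nonempty, and $t_i>\Lambda r_k$ for all $k$. Hence $T_i<0$.

If $t_i>1$, then $\Theta_i>1$, and the Cauchy--Schwarz inequality gives
\[
\sum_{k\in J}\frac{\theta_{ik}^2}{\gamma(\Lambda r_k)}\ge\frac{\Theta_i^2}{\sum_{k\in J}\gamma(\Lambda r_k)}>1 .
\]
Hence $T_i\le\phi(t_i)\big(1-\sum_k\theta_{ik}^2/\gamma(\Lambda r_k)\big)<0$.

This contradiction proves \eqref{eq:main}. The last assertion follows from the monotonicity of $\gamma$ and Lemma~\ref{lem:basic}~iii).~\qed

\subsection{A matching construction}

\begin{theorem}\label{thm:upper}
Let $0<r<1$ and $m\gamma(r)>1$. There is a network on $m+1$ nodes satisfying Assumption~\ref{as:base}, with all $D^k=I$, all $B^k$ symmetric and $r_1=\dots=r_m<r$, and a controller in which each $h^k_i(\xi)$ is $0$ or $\alpha\xi$, such that the following hold.

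i) For $\alpha=0$, every trajectory with virus $0$ present converges to $E^0$.

ii) For each $\alpha\ge0$ there is exactly one rival equilibrium $E(\alpha)$ with all rivals present. It depends continuously on $\alpha$, and $E(0)$ is linearly unstable.

iii) For all sufficiently large $\alpha$, the equilibrium $E(\alpha)$ is locally exponentially stable and attracts every trajectory with all rivals present.
\end{theorem}

Note that $m\gamma(r)>1$ forces $m\ge2$. The bounds in Lemma~\ref{lem:scalar} are equalities at $t=1-q$ and $t=1+q$. The proof of Theorem~\ref{thm:lower} suggests that nodes of the first kind should be held by one rival, and nodes of the second kind shared by all. We therefore use a star with hub $0$ and leaves $1,\dots,m$.

For $j,k\in[m]$ with $j\ne k$, set
\begin{equation}\label{eq:star}
\begin{aligned}
B^0_{00}&=a-\eta^2,& B^0_{0k}&=B^0_{k0}=b,\\
B^k_{kk}&=c,& B^k_{0k}&=B^k_{k0}=d,\\
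&&B^k_{0j}&=B^k_{j0}=\eta .
\end{aligned}
\end{equation}
All other entries are zero. We split the rivals' coordinates into \emph{home} coordinates $z=(x^k_0,x^k_k)_{k\in[m]}$ and \emph{stray} coordinates $u=(x^k_j)_{j,k\in[m],\,j\ne k}$. The feedback $\alpha\xi$ acts on every coordinate of $x^0$ and of $u$, and on no coordinate of $z$.

The final network has a small $\eta\in(0,1]$, so all its layers are irreducible. We also use $\eta=0$ as a reference system, tuned so that the rivals together hold virus $0$ exactly at its invasion threshold. For $\eta>0$, stray infections weaken the rivals by an amount of order $\eta$, while virus $0$ loses only $\eta^2$. Feedback removes the stray infections and tips the balance the other way.

\textit{Choice of parameters.} Let $r_\star<r$ solve $m\gamma(r_\star)=1$, and put $q=\sqrt{1-r_\star}$. Then $m=(1+q)/(1-q)^3$. For large $L$, set
\[
b=L,\qquad c=Lq(1-q),\qquad d=L\frac{1+q}{1-q}.
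\]
On states that treat all leaves alike, the reference system reduces to a bivirus system on nodes $0,1$ with infection matrices
\[
V=\begin{bmatrix}a&mb\\b&0\end{bmatrix},\qquad W=\begin{bmatrix}0&md\\d/m&c\end{bmatrix}.
\]
Let $w^*$ be the endemic equilibrium of the single-virus system with matrix $W$ and unit healing rates, and let $\sigma^*=\mathbf 1-w^*$. Define $a$ by
\begin{equation}\label{eq:a}
\sigma^*_0(a+mb^2\sigma^*_1)=1 .
\end{equation}

An endemic equilibrium $x$ for a matrix $B$ and unit healing rates satisfies $1/(1-x_i)=1+(Bx)_i$. At a smallest coordinate, this shows that $x\ge(1-1/\beta)\mathbf 1$, where $\beta$ is the least row sum of $B$. The row sums of $W$ are $md$ and $L(1-q)$. So, as $L\to\infty$,
\[
L\sigma^*_0\to\frac{1-q}{m(1+q)},\quad L\sigma^*_1\to\frac1{1-q},\quad\frac aL\to\frac{mq}{1-q}.
\]
In particular, $mbd\sigma^*_0\sigma^*_1\to1/(1-q)>1$.

For $\eta=0$, the same reasoning gives $L\bar s_0\to(1-q)/m$ and $L\bar s_k\to1$. The nonzero block of $\bar SB^k$ therefore tends to
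\[
\begin{bmatrix}0&(1-q)^3\\ \frac{1+q}{1-q}&q(1-q)\end{bmatrix},
\]
whose spectral radius is $1-q^2=r_\star$. Fix $L$ so large that $r_k<r$ for $\eta=0$, and
\begin{equation}\label{eq:L}
\begin{gathered}
a>1,\qquad c\ge12,\qquad mbd\sigma^*_0\sigma^*_1>1,\\
b^2>2(1+a+md).
\end{gathered}
\end{equation}
By symmetry and continuity, $r_1=\dots=r_m<r$ for all small $\eta$. Assumption~\ref{as:base} holds for small $\eta>0$, since each $B^k$ has a diagonal entry greater than $1$.

From now on, constants may depend on $m$ and $L$, but not on $\eta$ or $\alpha$. Let $z^*$ be given by $x^k_0=w^*_0/m$ and $x^k_k=w^*_1$. The state $E^*$ with $(x^0,z,u)=(\mathbf 0,z^*,\mathbf 0)$ is an equilibrium for $\eta=0$. Testing $SB^0$ on the vector $(1,bs_1,\dots,bs_m)$ shows that, for any $s\gg\mathbf 0$, the number $\rho(SB^0)-1$ has the sign of
\begin{equation}\label{eq:sign}
s_0\Big(a-\eta^2+b^2\sum_{j=1}^ms_j\Big)-1 .
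\end{equation}
At $E^*$ this expression equals $-\eta^2\sigma^*_0$, by \eqref{eq:a}.

We need three lemmas. The first shows that virus $0$ wins in the reference system, although it is only at threshold at $E^*$.

\begin{lemma}\label{lem:ref}
Let $\eta=\alpha=0$. Every trajectory with $u(0)=\mathbf 0$ and virus $0$ present converges to $E^0$.
\end{lemma}

\textit{Proof:} Consider the bivirus system
\begin{equation}\label{eq:red}
\dot v=\diag(\sigma)Vv-v,\qquad\dot w=\diag(\sigma)Ww-w,
\end{equation}
where $\sigma=\mathbf 1-v-w$. Write $(v,w)\succeq(v',w')$ if $v\ge v'$ and $w\le w'$. System \eqref{eq:red} satisfies the Kamke condition for this order \cite{yal}. We use two standard consequences \cite[Ch.~3]{smith}, \cite[App.~B]{sw}. A curve in the state space whose velocity is $\succeq$ the vector field stays above any solution that starts below it. A solution whose initial velocity is $\succeq\mathbf 0$ is nondecreasing, and so converges to an equilibrium.

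\emph{Step 1: states near $(\mathbf 0,w^*)$ from which $w\to\mathbf 0$.} At an interior state, $\dot w=\mathbf 0$ holds exactly when $w_0=md\sigma_0w_1$ and $\sigma$ lies on the curve
\begin{equation}\label{eq:curve}
1/\sigma_1=c+d^2\sigma_0,\qquad\sigma_0>0 .
\end{equation}
Also, $\dot v_1=0$ means $v_1=b\sigma_1v_0$. Define
\begin{align*}
G(\sigma)&=\sigma_0(a+mb^2\sigma_1)-1,\\
Z(\sigma)&=\sigma_0\big(1+md(1-\sigma_1)\big)-1,\\
K(\sigma)&=mbd\sigma_0\sigma_1-1 .
\end{align*}
If $\dot w=\mathbf 0$ and $\dot v_1=0$, then $\dot v_0=G(\sigma)v_0$, and the identity $v+w=\mathbf 1-\sigma$ is equivalent to
\begin{equation}\label{eq:KZ}
K(\sigma)v_0=Z(\sigma),\qquad w_1=1-\sigma_1-b\sigma_1v_0 .
\end{equation}

Parametrize \eqref{eq:curve} by $\sigma_1$. Both $G$ and $Z$ vanish at $\sigma^*$, and both have strictly negative derivative along the curve. Indeed, $d^2G=a/\sigma_1-cmb^2\sigma_1+\text{const}$, and $Z+1$ is a product of two positive functions with negative derivatives. Moreover, $K(\sigma^*)>0$ by \eqref{eq:L}.

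An interior equilibrium would have $G=0$, hence $\sigma=\sigma^*$, hence $v_0=0$ by \eqref{eq:KZ}. So there is none. For $\sigma_1$ slightly below $\sigma^*_1$, the relations above define an interior state with $\dot v_0>0$, $\dot v_1=0$ and $\dot w=\mathbf 0$. The solution from that state converges to an equilibrium with $v\gg\mathbf 0$, which must have $w=\mathbf 0$. These states tend to $(\mathbf 0,w^*)$ as $\sigma_1\uparrow\sigma^*_1$.

\emph{Step 2: every solution of \eqref{eq:red} with $v(0)\ne\mathbf 0$ has $w\to\mathbf 0$.} It suffices to show that $w(t)\ll w^*$ for some $t>0$. Since $v(t)\gg\mathbf 0$, the solution then lies above one of the states of Step~1.

Suppose instead that $M=\max_iw_i/w^*_i\ge1$ for all $t>0$. The matrix $\diag(\sigma^*)W$ fixes $w^*$, and $\diag(\sigma^*)V$ fixes $\psi=(1,b\sigma^*_1)^\top$. Put $\mu=\min_iv_i/\psi_i>0$. If $i$ attains the maximum and $j$ the minimum, then
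\begin{align*}
\dot M/M&\le\sigma_i/\sigma^*_i-1\le-\kappa_1(M-1+\mu),\\
\dot\mu/\mu&\ge\sigma_j/\sigma^*_j-1\ge-\kappa_2(M-1+\mu),
\end{align*}
for constants $\kappa_1,\kappa_2>0$. Here we used $\sigma^*-\sigma=w-w^*+v$. So $\mu M^{-\kappa_2/\kappa_1}$ is nondecreasing, and $\mu$ is bounded away from zero for $t\ge1$. The first inequality then gives $M\to0$, a contradiction.

\emph{Step 3: averaging over the leaves.} Take a trajectory as in the lemma. It has $u\equiv\mathbf 0$, and after a time shift $s\gg\mathbf 0$ and $x^0\gg\mathbf 0$. Put $g=bx^0_0$ and $f_j=cx^j_j+dx^j_0$. At leaf $j$,
\[
\dot s_j=1-(1+g+f_j)s_j,\qquad\dot x^0_j=gs_j-x^0_j .
\]
Let $\langle\cdot\rangle$ be the arithmetic mean over leaves, let $f=\langle f_j\rangle$, and let $\Gamma$ be the geometric mean of $s_1,\dots,s_m$. Since $\langle1/s_j\rangle\ge1/\Gamma$, we have $\dot\Gamma\ge1-(1+g+f)\Gamma$. Define $\sigma_1$ and $v_1$ by
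\begin{align*}
\dot\sigma_1&=1-(1+g+f)\sigma_1,&\sigma_1(0)&=\Gamma(0),\\
\dot v_1&=g\sigma_1-v_1,&v_1(0)&=\langle x^0_j(0)\rangle .
\end{align*}
Scalar comparison gives $0<\sigma_1\le\Gamma\le\langle s_j\rangle$, and then $0<v_1\le\langle x^0_j\rangle$. So $w_1:=1-\sigma_1-v_1$ satisfies $w_1\ge\langle x^j_j\rangle$, and $\dot w_1=f\sigma_1-w_1$.

Put $v_0=x^0_0$, $w_0=\sum_{k\ge1}x^k_0$ and $\sigma_0=s_0$. Then $f=c\langle x^j_j\rangle+dw_0/m\le(Ww)_1$. Together with the hub equations, these bounds give
\[
\dot v\ge\diag(\sigma)Vv-v,\qquad\dot w\le\diag(\sigma)Ww-w .
\]
By comparison and Step~2, $w\to\mathbf 0$. Hence all rivals die out. The proof of Lemma~\ref{lem:basic}~ii), which needs irreducibility only of $B^0$, completes the argument.~\qed

The second lemma shows that the home coordinates settle near $z^*$ when the other coordinates are small. Let $\dot z=\Phi(z)$ be their equation when $x^0$ and $u$ are set to zero.

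\begin{lemma}\label{lem:home}
The matrix $\Phi'(z^*)$ is Hurwitz. There is a constant $C$ such that, for $0<\eta\le1$ and $\alpha\ge0$, every trajectory with all rivals present and $e:=\limsup(|x^0|+|u|)<1/4$ satisfies
\[
\limsup|z-z^*|\le Ce .
\]
\end{lemma}

\textit{Proof:} Write $p_k=x^k_0$ and $y_k=x^k_k$. Let tildes denote deviations from $z^*$, and put $\tilde P=\sum_k\tilde p_k$. The equation $\dot z=\Phi(z)$ gives, exactly,
\begin{align*}
\dot{\tilde y}_k&=-(1-c\sigma^*_1+cy_k+dp_k)\tilde y_k+d\sigma^*_1\tilde p_k,\\
\dot{\tilde P}&=-\big(1+d\textstyle\sum_ky_k\big)\tilde P+d\sigma^*_0\sum_k\tilde y_k,\\
\dot{\tilde p}_k&=-\tilde p_k-dy_k\tilde P+d\sigma^*_0\tilde y_k .
\end{align*}
By \eqref{eq:curve}, $d^2\sigma^*_0\sigma^*_1=1-c\sigma^*_1\in(0,1)$. Consider the following norm of $z-z^*$:
\[
\nu=\max_k\max\Big\{|\tilde y_k|,\ \frac{|\tilde P|}{3\sigma^*_0},\ \frac{|\tilde p_k|}{5d\sigma^*_0}\Big\}.
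\]
Suppose all $y_k\in[1/2,1]$. According to which term attains the maximum, $\dot\nu$ is at most
\[
\Big(5-\frac c2\Big)\nu,\quad\Big(\frac{md}3-1-\frac{md}2\Big)\nu,\quad\text{or}\quad\Big(\frac45-1\Big)\nu .
\]
Thus $\dot\nu\le-\nu/5$. Since $w^*_1>1-1/c>1/2$, this holds near $z^*$, and $\Phi'(z^*)$ is Hurwitz.

No control acts on $z$, so in the full system $\dot z=\Phi(z)+O(|x^0|+|u|)$. For large $t$ we have $y_k>0$, and $\dot y_k\ge(c/4-1)y_k$ whenever $y_k\le1/2$. So eventually all $y_k\ge1/2$. From then on, $\dot\nu\le-\nu/5+O(|x^0|+|u|)$, which proves the bound.~\qed

The third lemma shows that, without control, stray infections let virus $0$ escape from $E^*$.

\begin{lemma}\label{lem:escape}
There is a compact neighborhood $U$ of $E^*$ such that, for $\alpha=0$ and all sufficiently small $\eta>0$:

i) every equilibrium in $U\cap\mathcal D$ is a rival equilibrium with $\Lambda>1$;

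ii) no trajectory in $\mathcal D$ with virus $0$ present stays in $U$ for all large $t$.
\end{lemma}

\textit{Proof:} i) Take $U$ small, so that the entries of $z$ and $s$ are bounded away from zero on it. At an equilibrium in $U\cap\mathcal D$, we have $x^0_j=bs_jx^0_0$ at each leaf, and $x^k_j=\eta s_jx^k_0$ for each stray coordinate. Since $m\ge2$, it follows that $|u|\ge\kappa_3\eta$ for a constant $\kappa_3>0$. The home equations give
\[
x^k_0=ds_0x^k_k+O(\eta^2),\qquad1/s_k=c+d^2s_0+O(\eta^2).
\]
Let $\sigma$ be the point of \eqref{eq:curve} with $\sigma_0=s_0$. Then $s_k=\sigma_1+O(\eta^2)$ for every leaf. Adding up the fractions at the hub, and then at the leaves, gives
\begin{align*}
1-\sigma_0&=x^0_0+d\sigma_0\textstyle\sum_{k\ge1}x^k_k+O(\eta^2),\\
\textstyle\sum_{k\ge1}x^k_k&=m(1-\sigma_1)-mb\sigma_1x^0_0-|u|+O(\eta^2).
\end{align*}
Eliminating the sum, we obtain
\[
Z(\sigma)=K(\sigma)x^0_0+d\sigma_0|u|+O(\eta^2).
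\]
For small $U$ we have $K(\sigma)>0$. So $Z(\sigma)\ge\kappa_4\eta$ for small $\eta$, with $\kappa_4>0$. Along \eqref{eq:curve}, the functions $G$ and $Z$ vanish at $\sigma^*$ and have negative derivatives. Hence $G(\sigma)\ge\kappa_5\eta$, with $\kappa_5>0$.

Expression \eqref{eq:sign} equals $G(\sigma)+O(\eta^2)$, so $\rho(SB^0)>1$ for small $\eta$. An uncontrolled equilibrium with $x^0\ne\mathbf 0$ would have $\rho(SB^0)=1$. Therefore $x^0=\mathbf 0$.

ii) For $\eta=0$, the Jacobian at $E^*$ is block triangular. Its diagonal blocks are $\Phi'(z^*)$, $-I$ and $S^*B^0-I$, where $S^*$ is the value of $S$ at $E^*$. The last block is irreducible and Metzler, with spectral abscissa zero by \eqref{eq:sign}. Let $\ell\gg\mathbf 0$ be its left null vector. The Jacobian thus has a simple zero eigenvalue, with associated linear coordinate $\chi=\ell^\top x^0$. All its other eigenvalues have negative real parts.

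In this situation, the center manifold theorem with parameters \cite[Ch.~2]{hi} states the following. After shrinking $U$, for every small $\eta$, all complete orbits contained in $U$ lie on one $C^1$ curve, which is a graph over $\chi$.

Suppose a trajectory in $\mathcal D$ eventually stays in $U$. Its $\omega$-limit set is compact and invariant, so it lies on this curve. At a point of that set maximizing $\chi$ we have $\dot\chi=0$, so the point is an equilibrium. By i), it has $\chi=0$. Since $\chi\ge0$ on $\mathcal D$ and $\chi$ is injective on the curve, the $\omega$-limit set is this single equilibrium. By i) and Lemma~\ref{lem:basic}~iii), virus $0$ is not present.~\qed

\textit{Proof of Theorem~\ref{thm:upper}:} Each stray coordinate obeys $\dot x^k_j\le\eta x^k_0-x^k_j$. So, for every $\alpha\ge0$,
\begin{equation}\label{eq:u}
\limsup|u|\le m\eta .
\end{equation}

(Part i)) Fix $\epsilon\in(0,1/8)$ so small that $U$ contains the ball of radius $3(C+1)\epsilon$ about $E^*$, with $C$ from Lemma~\ref{lem:home}. Let $\eta\le\epsilon/m$ be positive and small enough for Lemma~\ref{lem:escape}. We claim that a trajectory with virus $0$ present has $|x^0|\ge\epsilon$ at arbitrarily large times.

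Suppose not. If all rivals are present, then \eqref{eq:u} and Lemma~\ref{lem:home} place the trajectory eventually in $U$. This contradicts Lemma~\ref{lem:escape}. If rival $j$ is absent, then eventually $s_j\ge1/2$. The total force of infection at the hub is at most $a+md$, so \eqref{eq:s} gives $\liminf s_0\ge1/(1+a+md)$. Now
\[
\dot x^0_0\ge bs_0x^0_j-x^0_0,\qquad\dot x^0_j\ge bs_jx^0_0-x^0_j .
\]
By the last inequality in \eqref{eq:L}, these force unbounded growth. This proves the claim.

For $\eta=0$, the Jacobian at $E^0$ is Hurwitz. Hence, for all small $\eta$, one fixed neighborhood of that point is attracted to the corresponding $E^0$. By continuous dependence, the pairs $(x,\eta)$ for which $x$ is attracted to $E^0$ form a relatively open subset of $\mathcal D\times[0,\eta_0)$, for some $\eta_0>0$. By Lemma~\ref{lem:ref}, this subset contains the compact set $\mathcal K\times\{0\}$, where
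\[
\mathcal K=\{x\in\mathcal D:u=\mathbf 0,\ |x^0|\ge\epsilon\}.
\]
So, for small $\eta>0$, every state within distance $2m\eta$ of $\mathcal K$ is attracted to $E^0$. By the claim and \eqref{eq:u}, every trajectory with virus $0$ present visits such a state.

(Part ii)) On the face $x^0=\mathbf 0$, consider the convex set
\[
\mathcal N=\{(z,u):|z-z^*|\le\delta,\ |u|\le\delta,\ u\ge\mathbf 0\}.
\]
The Jacobian of the $(z,u)$ system on $\mathcal N$ is
\[
J^*+O(\delta+\eta)-2\alpha\diag(\mathbf 0,u),\quad J^*=\begin{bmatrix}\Phi'(z^*)&*\\0&-I\end{bmatrix}.
\]
Choose a positive definite $Q_1$ with $Q_1\Phi'(z^*)+\Phi'(z^*)^\top Q_1=-I$, and put $Q=\diag(Q_1,\kappa I)$. For large $\kappa$, the matrix $QJ^*+J^{*\top}Q$ is negative definite. The control adds the negative semidefinite matrix $-4\alpha\kappa\diag(\mathbf 0,u)$ to this form. We can therefore fix $\delta>0$ so that, for all small $\eta$ and all $\alpha\ge0$, the vector field is uniformly contracting on $\mathcal N$ in the norm defined by $Q$.

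For small $\eta$, \eqref{eq:u} and Lemma~\ref{lem:home} show that every trajectory on the face with all rivals present eventually stays in $\mathcal N$. Its velocity then decays exponentially, so it converges to an equilibrium in $\mathcal N$. By contraction, this equilibrium $E(\alpha)$ is unique and its Jacobian within the face is Hurwitz. The implicit function theorem gives continuity in $\alpha$. For small $\eta$ we have $E(0)\in U$, so $E(0)$ is linearly unstable by Lemma~\ref{lem:escape}.

(Part iii)) Fix $\eta>0$ small enough for all the preceding steps. Each controlled coordinate $\xi$ obeys $\dot\xi\le C'-\alpha\xi^2$ for a constant $C'$. So $\limsup(|x^0|+|u|)=O(\alpha^{-1/2})$. By Lemma~\ref{lem:home}, every trajectory with all rivals present eventually stays within $O(\alpha^{-1/2})$ of $E^*$. This includes the constant trajectory $E(\alpha)$.

By \eqref{eq:sign}, $\rho(S^*B^0)<1$. Choose $\beta>1$ with $\beta\rho(S^*B^0)<1$. For large $\alpha$, each such trajectory eventually satisfies $S\le\beta S^*$, and hence
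\[
\dot x^0\le(\beta S^*B^0-I)x^0 .
\]
So $x^0\to\mathbf 0$ exponentially. The pair $(z,u)$ eventually stays in $\mathcal N$, where it obeys the contracting system with an additive input $O(|x^0|)$. The trajectory therefore converges to $E(\alpha)$. Finally, $\Lambda<1$ at $E(\alpha)$, so both diagonal blocks of its Jacobian are Hurwitz.~\qed

Combining the two theorems gives the exact threshold.

\begin{corollary}
Let $m\ge1$ and $0<r<1$. The following are equivalent.

i) On every network satisfying Assumptions~\ref{as:base} and~\ref{as:rec} with $m$ rivals and all $r_k\le r$, every rival equilibrium is unstable under every admissible controller.

ii) $mr^3\le(1+\sqrt{1-r})^4$.

\noindent The equivalence remains true if i) is restricted to networks with symmetric $B^k$ and $D^k=I$ on which, without control, virus $0$ wins whenever it is present.
\end{corollary}

The controller in Theorem~\ref{thm:upper} has to act on both sides of the competition. If virus $0$ is left untreated, $E^0$ remains a stable equilibrium. If the rivals are left untreated, the rival equilibria and their values of $\Lambda$ do not change.

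The stability margin in the construction is small, and we have not estimated the required gain. Near the threshold, a value of $\Lambda$ close to $1$ is unavoidable: when all $r_k\le r$, inequality \eqref{eq:main} gives $\Lambda>r_\star/r$ at every stable rival equilibrium.

\section{Conclusion}\label{sec:conc}

The impossibility theorem of \cite{source} does not extend unconditionally beyond two viruses. With three, feedback from the same class can stabilize an unstable boundary equilibrium and eradicate the virus that otherwise wins. On reciprocal networks with $m$ rivals of invasion number at most $r<1$, all equilibria free of the dominant virus are guaranteed to stay unstable exactly when $mr^3\le(1+\sqrt{1-r})^4$.

Two questions are left open. For unequal invasion numbers, we have shown only that $\sum_k\gamma(r_k)\le1$ is sufficient for this guarantee. We also do not know whether rivals that oscillate forever can exclude the dominant virus below the threshold.

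\end{document}
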